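# Null Calibration of Approximate Bayes Factors in Complex Linear Systems, with a Sharp Gaussian Bound for Haar Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen (2014) approximates Bayes factors in systems of multivariate regressions by plugging in a mixture of two error variance estimates, with weight $\alpha$ on the target model and $1-\alpha$ on the null model. We ask which weights keep the null expectation at most one. For $\alpha=0$ this holds exactly, for every sample size, design and prior, if the residual sum of squares is divided by its degrees of freedom. No larger divisor works. The proof rests on a sharp inequality of independent interest: every linear function of a Haar orthogonal matrix has even moments at most those of the Gaussian variable with the same variance. For positive weights there is a threshold at $1/2$. The worst-case null expectation tends to one if $\alpha\le 1/2$, grows at an explicit exponential rate if $1/2<\alpha<1$, and is infinite if $\alpha=1$. The same threshold determines whether a true association can cause null variables to be selected.

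## 1 Introduction

When the error variances of a linear model are known, a Bayes factor has null expectation one, whatever prior is placed on the effects. In genetic applications the variances are unknown and the number of models is very large, so closed-form approximations are used instead (Wakefield, 2009; Wen, 2014). Wen's approximation has a tuning parameter $\alpha\in[0,1]$. His error bound has the same order for every $\alpha$, although his numerical experiments favor $\alpha=1/2$. Neither the bound nor the experiments describe the far tail of the statistic, which matters in the following two settings.

**Motivating Example 1: Gene-Level Discovery in Multiple Tissues.** The evidence that a gene has an expression quantitative trait locus (eQTL) is obtained by averaging Bayes factors over genetic variants (SNPs) and tissue configurations. False discovery rate (FDR) procedures can then use the null expectation in place of permutations (Wen, 2017; Wang and Ramdas, 2022). To justify this, the null expectation must be bounded for the approximation that is actually computed.

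**Motivating Example 2: Searching for a Secondary Signal.** After a strong association is found, many other SNPs are considered for addition to the model. If the approximation inflates the evidence for each of them, the most extreme null SNP may overcome the prior penalty for multiplicity.

A nonnegative statistic whose expectation is at most one under every null distribution is called an *e-value*. Bayes factors with unknown variances are known to be e-values under group invariance (Pérez-Ortiz et al., 2024). For multivariate regression, Lindon (2026) proves this when the prior covariance of the effects is a Kronecker product of a fixed matrix with the error variance. Such a prior cannot make a SNP inactive in some tissues, nor separate the correlation of effects from the correlation of errors. Any nonnegative statistic can also be normalized by its average over rotations of the data (Koning, 2023), at the cost of computing that average.

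In this paper, we determine how the null expectation of Wen's approximation depends on $\alpha$, with no restriction on the prior covariance. Section 2 defines the approximation. Section 3 gives the inequality for Haar matrices and the results needed for the first example, and Section 4 treats the second. Proofs are in the appendices.

## 2 The Linear System and Its Approximate Bayes Factors

### 2.1 Model Description and Notation

Wen's model has $s$ independent subgroups,
$$Y_i=X_{c,i}B_{c,i}+X_{g,i}B_i+E_i,\qquad i=1,\dots,s.$$
Here $Y_i$ is $n_i\times r$, the matrix $X_{c,i}$ of controlled variables has rank $q_i$, the effect matrix $B_i$ is $p\times r$, and the rows of $E_i$ are independent $\mathrm N(0,\Sigma_i)$ with $\Sigma_i\succ0$. The null hypothesis is that all $B_i$ vanish, and $\mathrm E_0$ denotes expectation under it.

Let $m_i=n_i-q_i\geq 1$, and let the columns of $K_i$ be an orthonormal basis for the orthogonal complement of the columns of $X_{c,i}$. Put
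$$R_i=K_i'Y_i,\qquad G_i=K_i'X_{g,i},\qquad S_i=R_i'R_i,\qquad \mathcal S=(S_1,\dots,S_s).$$
We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the Frobenius norm, and $\operatorname{etr}$ for the exponential of the trace.

Let $\beta$ stack the vectors $\operatorname{vec}(B_i')$, with prior $\beta\sim\mathrm N(0,W)$, where $W$ may be singular. The likelihood ratio of subgroup $i$ is
$$L_i=\operatorname{etr}\{\Sigma_i^{-1}(B_i'G_i'R_i-\tfrac12B_i'G_i'G_iB_i)\}.$$
For known variances, the Bayes factor is (Wen, 2014, Lemma 1)
$$\mathrm E_\beta\prod_{i=1}^s L_i=|I+JW|^{-1/2}\exp\{\tfrac12u'W(I+JW)^{-1}u\},\tag{1}$$
where $J=\oplus_i(G_i'G_i\otimes\Sigma_i^{-1})$ and $u$ stacks the vectors $\operatorname{vec}(\Sigma_i^{-1}R_i'G_i)$.

### 2.2 The Plug-in Approximation

A candidate model prescribes which entries of each $B_i$ are zero. Its maximum likelihood estimate $\hat B_i$ minimizes the determinant of
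$$\hat S_i=(R_i-G_i\hat B_i)'(R_i-G_i\hat B_i)$$
subject to these zeros. A positive definite $W$ prescribes no zeros, and $\hat B_i$ is then the least squares estimate.

**DEFINITION 1.** *Given divisors $k_i>0$, the approximate Bayes factor $\mathrm{ABF}(W,\alpha)$ is (1) with each $\Sigma_i$ replaced by*
$$\check\Sigma_i=\{(1-\alpha)S_i+\alpha\hat S_i\}/k_i.$$

Wen's approximation, in the noninformative limit used in his applications and with a common $\alpha$, has $k_i=n_i$. We consider both of his prior formulations. In the *original-scale* formulation, $W$ is fixed. In the *scale-invariant* formulation, $B_i=b_i\operatorname{diag}(\check\Sigma_i)^{1/2}$ and the stacked $b_i$ have a fixed centered normal prior, so $W$ depends on the data. In either case, a "fixed prior" means one whose specification does not change with the sample size.

## 3 Results on Null Expectations

### 3.1 A Gaussian Bound for Haar Matrices

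Under the null hypothesis and given $S_i$, the matrix $R_i$ is uniformly oriented. We therefore need to compare a random rotation with a Gaussian matrix.

**PROPOSITION 1.** *Let $H$ be Haar distributed on the orthogonal group $\mathrm O(m)$, let $A$ be any real $m\times m$ matrix, and put $v=\|A\|^2/m$. For every integer $\ell\ge0$,*
$$\mathrm E\{\operatorname{tr}(AH)\}^{2\ell+2}\le(2\ell+1)\,v\,\mathrm E\{\operatorname{tr}(AH)\}^{2\ell}.$$
*Consequently,*
$$\mathrm E\{\operatorname{tr}(AH)\}^{2\ell}\le(2\ell-1)!!\,v^\ell,\qquad \mathrm E\operatorname{etr}(AH)\le e^{v/2}.\tag{2}$$

*Proof.* See Appendix A.

Since $v$ is the variance of $\operatorname{tr}(AH)$, the constant in the exponent is optimal for every $A$. In terms of the matrix Bessel function, the last inequality reads ${}_0F_1(m/2;X)\le\operatorname{etr}(2X/m)$ for $m\times m$ matrices $X\succeq0$.

The bounds (2) are classical when $A$ has rank one or is a multiple of the identity. For general $A$, Meckes (2008) gives a normal approximation, and Fulman and Röllin (2011) obtain the limiting moments from zonal polynomials. Logarithmic Sobolev inequalities lose a constant factor in the exponent (Meckes, 2019, Chapter 5). For $A$ of rank $d$ and $m>4d+2$, Rösler and Voit (2011, Proposition 3.7 of the arXiv version) prove
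$$\mathrm E\operatorname{etr}(AH)\le(1+C_d/m)\exp\left\{\frac{\|A\|^2}{2(m-2d-1)}\right\}.$$
Proposition 1 removes the prefactor, the loss in the exponent and the restriction on the rank. We have not found it in the literature. One ingredient of the proof is the monotonicity of spherical functions established by McSwiggen and Novak (2022).

### 3.2 Exact Validity at $\alpha=0$

**PROPOSITION 2.** *In (1), let $W\succeq0$ be any function of $\mathcal S$, and replace each $\Sigma_i$ by a function $\check\Sigma_i\succ0$ of $\mathcal S$.*

1. *If $\check\Sigma_i\succeq S_i/m_i$ for all $i$, the resulting statistic has null expectation at most one conditionally on $\mathcal S$. In particular, if $m_i\ge r$ and $k_i=m_i$ for all $i$, then in both prior formulations*
$$\mathrm E_0\,\mathrm{ABF}(W,0)\le1 .$$
2. *If the condition fails in a subgroup with $G_i\ne0$, the conditional expectation exceeds one for some $W$ of rank one.*
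3. *If $k_i>m_i\ge r+2$ and $G_i\neq0$ for all $i$, then $\mathrm E_0\,\mathrm{ABF}(\varepsilon W,0)>1$ for every fixed $W\succ0$ and all sufficiently small $\varepsilon>0$.*

*Proof.* See Appendix B.

Thus the divisor $n_i$ does not always give an e-value when an intercept is fitted. Changing it to $n_i-q_i$ is the smallest correction that does.

**NOTE 1.** *Part 1 places no restriction on $p$ or on collinearity. It also covers $r>m_i$, provided a positive definite matrix is added to $S_i/m_i$. Its proof applies to non-Gaussian priors, and to any errors for which the $R_i$ are independent and invariant in law under left rotations.*

This settles Motivating Example 1. For each of $N$ genes, average $\mathrm{ABF}(W,0)$, with $k_i=m_i$, over any prior on multi-SNP models, tissue configurations and effect sizes. The averages are e-values. Order them as $e_{(1)}\ge\dots\ge e_{(N)}$, and report the top $j$ genes for the largest $j$ with $e_{(j)}\ge N/(\gamma j)$. By the e-BH theorem of Wang and Ramdas (2022), the FDR is at most $\gamma$ under arbitrary dependence between genes.

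### 3.3 The Threshold at $\alpha=1/2$

Fix $p,r,s$ and the $\Sigma_i$. Let $\mathcal M(\alpha)$ be the supremum of $\mathrm E_0\,\mathrm{ABF}(W,\alpha)$ over all designs, patterns of zeros, and priors of either formulation. Write $\theta=\log\{\alpha/(1-\alpha)\}$.

**PROPOSITION 3.** *In parts 1 and 2, let every $m_i\to\infty$ with $k_i-m_i$ bounded.*

1. *If $0\le\alpha\le1/2$, then $\mathcal M(\alpha)\to1$.*
2. *If $1/2<\alpha<1$, then*
$$\log\mathcal M(\alpha)\sim\min(p,r)\,(\sinh\theta-\theta)\sum_{i=1}^s m_i .$$
*The same formula holds for $\log\mathrm E_0\,\mathrm{ABF}(W,\alpha)$ under every fixed positive definite prior, if the eigenvalues of $G_i'G_i/m_i$ stay in a compact subset of $(0,\infty)$.*
3. *If $m_i\ge p+r$ and $G_i$ has rank $p$ for all $i$, then $\mathrm E_0\,\mathrm{ABF}(W,1)=\infty$ under every positive definite prior.*

*Proof.* See Appendix C.

**NOTE 2.** *The proof also gives a finite-sample bound. Take an original-scale prior, designs of rank $p$, least squares fits, and $k_i=m_i-p-r-1>0$. Then $\mathrm{ABF}(W,\alpha)\prod_i(k_i/m_i)^{pr/2}$ is an e-value for every $\alpha\le1/2$.*

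## 4 Consequences for Model Selection

The growth in Proposition 3 comes from rare null data sets that resemble a strong association. When a strong association is really present, such data sets are typical.

Take $s=1$ and drop the subgroup index. Suppose the true model has $p$ SNPs with a fixed effect matrix $B$. Let $m\to\infty$ with $k-m$ bounded and $G'G/m\to\Gamma\succ0$. The population squared canonical correlations $\rho_1,\dots,\rho_r$ are the eigenvalues of $(\Sigma+B'\Gamma B)^{-1}B'\Gamma B$.

There are also $N=\lceil m^\kappa\rceil$ null covariates, where $\kappa>0$. Their entries are independent standard normal variables, independent of the response. The true model has a fixed positive definite prior $W$. Each extension by one null covariate has prior $W\oplus W_1$, with $W_1\succ0$ fixed, in either formulation. If each extension has prior odds $1/N$ against the true model, their total approximate posterior odds are
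$$\mathrm{PO}=\frac1N\sum_{j=1}^N\frac{\mathrm{ABF}_j(W\oplus W_1,\alpha)}{\mathrm{ABF}(W,\alpha)} .$$

**PROPOSITION 4.** *For $0\le\alpha\le1$, in probability,*
$$\frac{\log \mathrm{PO}}{\log m}\longrightarrow\kappa(\tau-1)_+-\frac r2,\qquad\text{where}\quad \tau=\max_l\frac{1-\rho_l}{(1-\alpha\rho_l)^2}.$$

*Proof.* See Appendix D.

Because $(1-\alpha\rho)^2-(1-\rho)=\rho(1-2\alpha+\alpha^2\rho)$, we have $\tau\le1$ for every signal exactly when $\alpha\le1/2$. There are again three cases.

1. If $\alpha\le1/2$, then $\mathrm{PO}\to0$ for every signal and every $\kappa$.
2. If $1/2<\alpha<1$, the largest value of $\tau$ is $(1+\cosh\theta)/2$, attained at $\rho=(2\alpha-1)/\alpha$. For that signal, the approximate posterior probability of the true model tends to zero whenever $\kappa(\cosh\theta-1)>r$.
3. If $\alpha=1$, that probability tends to zero whenever $\max_l\rho_l>r/(r+2\kappa)$.

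Wen's consistency argument, based on the BIC, concerns a fixed set of candidate models and so does not detect this difference.

## 5 Discussion

Our results single out two values of $\alpha$. At $\alpha=0$, a degrees-of-freedom correction gives a closed-form e-value for every prior, and only the null model has to be fitted. The value $\alpha=1/2$ is the largest that avoids the failures in Propositions 3 and 4. It also accumulates evidence fastest among the values that avoid them: in the setting of Section 4, equation (9) below gives
$$m^{-1}\log\mathrm{ABF}(W,\alpha)\to\frac12\sum_l\frac{\rho_l}{1-\alpha\rho_l},$$
which increases with $\alpha$. This supports the value that Wen chose on numerical grounds.

All of our guarantees concern a predetermined sample size and do not cover optional stopping. Proposition 3 keeps the model dimension fixed. Proposition 4 treats extensions by one covariate and does not establish consistency over the whole model space. We have not determined the largest divisor, if any, that makes the approximation an exact e-value without rescaling when $0<\alpha\le1/2$.

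## Appendix A: Derivation of the Gaussian Bound

By continuity, we may assume $X=AA'\succ0$. For a partition $\lambda=(\lambda_1\ge\dots\ge\lambda_m\ge0)$, let $C_\lambda$ be the zonal polynomial, and define
$$\Phi_\lambda=\frac{C_\lambda(X)}{C_\lambda(I)},\qquad [m]_\lambda=\prod_{i=1}^m\prod_{j=0}^{\lambda_i-1}(m-i+1+2j),\qquad y_i=2\lambda_i+m-i+1.$$
The $y_i$ are integers with $y_1>\dots>y_m\ge1$, and $[m]_{\lambda+e_i}=y_i[m]_\lambda$. We use three standard facts.

**(a) James's formula** (Muirhead, 1982, Section 7.2 and Theorem 7.4.1). The $C_\lambda$ are linearly independent, $C_\lambda(I)>0$, and $\sum_{\lambda\vdash\ell}C_\lambda(X)=(\operatorname{tr}X)^\ell$. Moreover,
$$\mathrm E\{\operatorname{tr}(AH)\}^{2\ell}=(2\ell-1)!!\,\mu_\ell,\qquad \mu_\ell=\sum_{\lambda\vdash\ell}\frac{C_\lambda(X)}{[m]_\lambda}.$$

**(b) The Pieri rule** (Stanley, 1989; see Zhang, 1995, for this normalization). With $v=\operatorname{tr}X/m$,
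$$v\,\Phi_\lambda=\sum_{i=1}^m\pi_i\Phi_{\lambda+e_i},\qquad \pi_i=\frac1m\prod_{j\ne i}\frac{y_i-y_j+1}{y_i-y_j}.$$
The $\pi_i$ are nonnegative and sum to one. When $\lambda+e_i$ is not a partition, $\pi_i=0$ and the term is omitted.

**(c) Harish-Chandra's representation** (Faraut and Korányi, 1994, Sections XI.3 and XIV.3). Let $\Delta_j$ be the $j$th leading principal minor of $HXH'$, with $\Delta_0=1$. The function
$$\varphi(t)=\mathrm E\prod_{j=1}^m(\Delta_j/\Delta_{j-1})^{(t_j-m+j-1)/2},\qquad t\in\mathbb R^m,$$
is symmetric in $t_1,\dots,t_m$, and $\varphi(y)=\Phi_\lambda$.

*Step 1: monotonicity.* This step is the argument of McSwiggen and Novak (2022). As a mixture of exponentials, $\varphi$ is convex. For $i<j$, the point $y+2e_j$ lies on the segment joining $y+2e_i$ to its image under the transposition $(i\,j)$. Symmetry gives $\varphi(y+2e_j)\le\varphi(y+2e_i)$. Hence $\Phi_{\lambda+e_i}$ is nonincreasing in $i$.

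*Step 2: an identity for the weights.* Partial fractions give
$$\prod_j\frac{z-y_j+1}{z-y_j}=1+\sum_i\frac{m\pi_i}{z-y_i}.$$
Setting $z=0$ and using $y_j\ge1$, we obtain
$$m\sum_i\frac{\pi_i}{y_i}=1-\prod_j\Big(1-\frac1{y_j}\Big)\le1 .$$
The sequence $1/y_i$ increases with $i$. By Step 1, Chebyshev's inequality for oppositely ordered sequences applies, and with (b) it yields
$$m\sum_i\frac{\pi_i\Phi_{\lambda+e_i}}{y_i}\le\Big(m\sum_i\frac{\pi_i}{y_i}\Big)\Big(\sum_i\pi_i\Phi_{\lambda+e_i}\Big)\le v\,\Phi_\lambda.\tag{3}$$

*Step 3: the moment recursion.* By (a) and (b), as polynomials in $X$,
$$\sum_{\sigma\vdash\ell+1}C_\sigma(X)=(\operatorname{tr}X)\sum_{\lambda\vdash\ell}C_\lambda(X)=\sum_{\lambda\vdash\ell}C_\lambda(I)\,m\sum_i\pi_i\Phi_{\lambda+e_i}.$$
Apply the linear map $C_\sigma\mapsto C_\sigma/[m]_\sigma$ to both sides, and then use (3):
$$\mu_{\ell+1}=\sum_{\lambda\vdash\ell}\frac{C_\lambda(I)}{[m]_\lambda}\,m\sum_i\frac{\pi_i\Phi_{\lambda+e_i}}{y_i}\le v\,\mu_\ell.$$
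This is the first assertion of Proposition 1, and induction gives the moment bound. The odd moments vanish because $-H$ is also Haar distributed. Summing the exponential series completes the proof. ∎

## Appendix B: Null Expectation at $\alpha=0$

*Part 1.* Under the null hypothesis, replacing each $R_i$ by $H_iR_i$, with independent Haar matrices $H_i$, changes neither the joint law nor $\mathcal S$. For any $m_i\times r$ matrix $F$, inequality (2) with $A=R_iF'$ gives
$$\mathrm E_{H_i}\operatorname{etr}(F'H_iR_i)\le\operatorname{etr}\{FS_iF'/(2m_i)\}.$$
Fix $\beta$ and put $F_i=G_iB_i\check\Sigma_i^{-1}$. The plug-in likelihood ratio is $L_i=\operatorname{etr}(F_i'R_i)\operatorname{etr}(-F_i\check\Sigma_iF_i'/2)$. Therefore
$$\mathrm E_0\Big[\prod_iL_i\,\Big|\,\mathcal S\Big]\le\prod_i\operatorname{etr}\{\tfrac12F_i(S_i/m_i-\check\Sigma_i)F_i'\}\le1.$$
The prior is fixed given $\mathcal S$, so integrating over $\beta$ proves part 1.

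*Part 2.* Since $\mathrm E(H_{ab}H_{cd})=\delta_{ac}\delta_{bd}/m$,
$$\tilde J:=\mathrm E_0(uu'\mid\mathcal S)=\oplus_i\{G_i'G_i\otimes\check\Sigma_i^{-1}(S_i/m_i)\check\Sigma_i^{-1}\}.$$
Let $l_\varepsilon$ be the logarithm of the plug-in version of (1) with prior $\varepsilon W$. As $\varepsilon\downarrow0$,
$$2l_\varepsilon/\varepsilon\to u'Wu-\operatorname{tr}(JW),$$
and the left side is bounded in absolute value by $u'Wu+\operatorname{tr}(JW)$. Hence $2\mathrm E_0(l_\varepsilon\mid\mathcal S)/\varepsilon\to\operatorname{tr}\{(\tilde J-J)W\}$.

Under the hypothesis of part 2, $\tilde J-J$ has a positive eigenvalue. Take $W$ to be the projection on a corresponding eigenvector. Then $\mathrm E_0(l_\varepsilon\mid\mathcal S)>0$ for small $\varepsilon$, and Jensen's inequality gives the claim.

*Part 3.* The $i$th block of $\tilde J$ is now $k_i/m_i$ times that of $J$. Also $\mathrm E_0S_i^{-1}$ is finite, because $m_i\ge r+2$. Dominated convergence therefore applies without conditioning, and its limit is positive. Jensen's inequality again finishes the proof. ∎

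## Appendix C: Null Expectation for General $\alpha$

### C.1 Reduction to One Subgroup

Fix a draw from the prior, meaning the $B_i$ in the original-scale formulation and the $b_i$ in the scale-invariant one. The plug-in ratios $L_i$ are then independent. For upper bounds it suffices to bound each $\mathrm E_0L_i$ uniformly, so we drop the index $i$.

Let $d\le p$ be the rank of $G$. If $d=0$ then $L=1$, so assume $d\ge1$. Let the columns of $Q$ be an orthonormal basis for the column space of $G$, and define
$$Z=Q'RS^{-1/2},\qquad A=Q'GBS^{-1/2},\qquad \hat A=Q'G\hat BS^{-1/2}.$$
Under the null hypothesis, $Z$ is independent of $S$ and is distributed as a $d\times r$ block of a Haar matrix. For $m\ge d+r$, its density on $\{Z'Z\prec I\}$ is (Eaton, 1989, Chapter 7)
$$f(Z)=c\,|I-Z'Z|^{\nu/2},\qquad \nu=m-d-r-1,\qquad c=\pi^{-dr/2}\prod_{j=1}^r\frac{\Gamma\{(m-j+1)/2\}}{\Gamma\{(m-d-j+1)/2\}}.$$
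Since $(\log\Gamma)'(t)\le\log t$, we have $c\le(m/2\pi)^{dr/2}$. By Stirling's formula, the ratio of the two sides tends to one.

Put
$$T=S^{-1/2}\hat SS^{-1/2}=I-Z'Z+(Z-\hat A)'(Z-\hat A),\qquad M=(1-\alpha)I+\alpha T.$$
Then $k\check\Sigma=S^{1/2}MS^{1/2}$, and completing the square gives
$$\log L=\tfrac k2\operatorname{tr}(ZM^{-1}Z')-\tfrac k2\operatorname{tr}\{(Z-A)M^{-1}(Z-A)'\}.$$

Given $S$, the matrix $\hat A$ minimizes $|T|$ over a linear subspace that does not depend on $Z$. Comparison with the zero matrix shows that $|T|\le1$. We also have $T\succeq I-Z'Z$, so the product of any $r-1$ eigenvalues of $T$ is at least $|I-Z'Z|$. It follows that
$$I-\alpha Z'Z\preceq M\preceq|I-Z'Z|^{-1}I.$$
Writing $x_1,\dots,x_r$ for the eigenvalues of $Z'Z$, we obtain
$$Lf(Z)\le c\exp\{h(Z)-\tfrac k2|I-Z'Z|\,\|Z-A\|^2\},\tag{4}$$
where
$$h(Z)=\frac\nu2\sum_jg(x_j)+\frac{k-\nu}2\sum_j\frac{x_j}{1-\alpha x_j},\qquad g(x)=\frac x{1-\alpha x}+\log(1-x).\tag{5}$$
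For a least squares fit, $M=I-\alpha Z'Z\preceq I$, and the factor $|I-Z'Z|$ in (4) can be replaced by one.

### C.2 The Case $\alpha\le1/2$

Here
$$g(x)=\sum_{j\ge2}(\alpha^{j-1}-1/j)x^j\le-x^3/12.\tag{6}$$
In the setting of Note 2, $k=\nu$, so $h\le0$. The matrix $A$ does not depend on $Z$, and integrating (4) gives $\mathrm E_0(L\mid S)\le c(2\pi/k)^{pr/2}\le(m/k)^{pr/2}$. This proves Note 2.

In general $k-\nu$ is bounded, so (5) and (6) give $h\le\sum_j(Cx_j-\nu x_j^3/24)$ for a constant $C$. Thus $\sup h=O(m^{-1/2})$. The support of $f$ has bounded volume, so for every $S$,
$$\mathrm E_0(L\mid S)=O(m^{pr/2}).\tag{7}$$

Set $\eta=m^{-1/8}$. If $\|Z\|>\eta$, some $x_j$ exceeds $\eta^2/r$, so $h\le-C'm^{1/4}$ for a constant $C'>0$ and all large $m$. If $\|Z\|\le\eta$ and $\|Z-A\|>\eta$, the exponent in (4) is at most $o(1)-k(1-\eta^2)\eta^2/2$. Both regions contribute $o(1)$. With $\mathcal D=\{Z:\|Z\|\le\eta,\ \|Z-A\|\le\eta\}$, we are left with
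$$\mathrm E_0(L\mid S)\le o(1)+\{1+o(1)\}\,c\int_{\mathcal D}e^{-k(1-\eta^2)\|Z-A\|^2/2}\,dZ.\tag{8}$$
For an original-scale prior, extending the integral to all $Z$ bounds the right side by $1+o(1)$.

For a scale-invariant prior, $A=A(Z)$, and we need a change of variables. We first show that $M$ is $O(\eta)$-Lipschitz on the ball $\|Z\|\le\eta$. The inequalities
$$1\ge|T|\ge|I-Z'Z|\,(1+\|Z-\hat A\|^2)$$
give $\|\hat A\|\le3\eta$ for small $\eta$. Near the origin, the objective defining $\hat A$ is analytic and has the expansion
$$\log|I-a'Z-Z'a+a'a|=\|a\|^2-2\operatorname{tr}(a'Z)+\text{terms of degree at least four}.$$
For small $\eta$, on $\|a\|\le3\eta$ and $\|Z\|\le\eta$, its Hessian in $a$ is therefore at least the identity, and its mixed second derivative has operator norm at most 3. Subtracting the first-order conditions on the subspace at two points $Z_1,Z_2$ gives $\|\hat A_1-\hat A_2\|\le3\|Z_1-Z_2\|$. Since $T-I$ is a homogeneous quadratic in $(Z,\hat A)$, the Lipschitz claim follows.

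Next, let $P=\operatorname{diag}(S)^{1/2}S^{-1/2}$. Let $\Lambda(Z)$ be diagonal with entries $(w_j'Mw_j)^{1/2}$, where $w_j=S^{1/2}e_j/S_{jj}^{1/2}$ is a unit vector. Then $\Lambda(0)=I$ and
$$A(Z)=A(0)P^{-1}\Lambda(Z)P.$$
The event $\Sigma/2\preceq S/m\preceq2\Sigma$ fails with exponentially small probability, so by (7) we may restrict to it. On this event $P$ and $P^{-1}$ are bounded.

If $\mathcal D$ is nonempty, then $\|A(Z)\|\le2\eta$ at some point of the ball, so $\|A(0)\|=O(\eta)$. Hence $A(\cdot)$ is Lipschitz on the ball with constant $\delta=O(\eta^2)$. The map $Z\mapsto Z-A(Z)$ is injective there, and its inverse has Lipschitz constant at most $(1-\delta)^{-1}$. Changing variables in (8) costs a factor of at most $(1-\delta)^{-dr}=1+o(1)$.

All of these bounds are uniform in the design, the pattern of zeros and the prior draw. Thus $\mathcal M(\alpha)\le1+o(1)$. Taking $W=0$ shows that $\mathcal M(\alpha)\ge1$, which proves part 1.

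### C.3 The Case $1/2<\alpha<1$

The derivative $g'(x)$ has the sign of $x(2\alpha-1-\alpha^2x)$. So $g$ is maximized at $x_*=(2\alpha-1)/\alpha^2\in(0,1)$, where
$$g(x_*)=\frac\alpha{1-\alpha}-\frac{1-\alpha}\alpha-2\log\frac\alpha{1-\alpha}=2(\sinh\theta-\theta).$$
At most $\min(p,r)$ of the $x_j$ are nonzero. Hence (4) gives the upper bound
$$\log\mathrm E_0L\le\min(p,r)(\sinh\theta-\theta)\,m+O(\log m).$$

For the lower bound, take a prior and designs as in the second sentence of part 2, and restore the subgroup index. We have $u=J\hat\beta$, where $\hat\beta$ is the least squares estimate. The Woodbury identity turns (1) into
$$2\log\mathrm{ABF}=\sum_ik_i\operatorname{tr}(Z_iM_i^{-1}Z_i')-\log|I+JW|-\hat\beta'(J^{-1}+W)^{-1}\hat\beta.\tag{9}$$

Restrict to the event that $\Sigma_i/2\preceq S_i/m_i\preceq2\Sigma_i$ for all $i$. This event is independent of the $Z_i$ and has probability tending to one. On it, $\check\Sigma_i$, $W$ and their inverses are bounded, because $(1-\alpha)I\preceq M_i\preceq I$. The estimate $\hat\beta$ is also bounded, because $\|G_i\hat B_i\|^2\le\operatorname{tr}S_i$. The last two terms of (9) are therefore $O(\log\sum_im_i)$.

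Now integrate each $Z_i$ over a fixed nonempty open set on which $\sum_jg(x_j)>\min(p,r)g(x_*)-\varepsilon$. This gives
$$\log\mathrm E_0\,\mathrm{ABF}\ge\tfrac12\{\min(p,r)g(x_*)-\varepsilon\}\sum_im_i-O\Big(\log\sum_im_i\Big).$$
Letting $\varepsilon\downarrow0$ proves part 2.

### C.4 The Case $\alpha=1$

Keep the sample sizes fixed, and restrict each $S_i$ to a compact set of positive definite matrices that has positive probability. Then $W$ is bounded, and $W\succeq aJ^{-1}$ for some constant $a>0$. In the original-scale formulation this holds because $J^{-1}$ is bounded. In the scale-invariant formulation it follows from $\check\Sigma_i\preceq r\operatorname{diag}(\check\Sigma_i)$.

The exponent in (1) is consequently at least $\frac{a}{2(1+a)}\hat\beta'J\hat\beta$. Let $x$ be the largest eigenvalue among all the $Z_i'Z_i$. Then $\hat\beta'J\hat\beta\ge(\min_ik_i)\,x/(1-x)$ and $\|J\|=O\{1/(1-x)\}$. So, for positive constants $C_1$ and $C_2$,
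$$\mathrm{ABF}\ge C_1(1-x)^{prs/2}\exp\{C_2/(1-x)\}.$$
Consider the set on which the largest eigenvalue of $Z_1'Z_1$ lies in $(1-t,1-t/2)$. Its volume is of order $t$, by scaling, and on it $f$ is bounded below by a constant times a fixed power of $t$. Thus $\mathrm E_0\,\mathrm{ABF}\ge t^{C_3}e^{C_2/t}$ for some constant $C_3$ and all small $t$. Letting $t\downarrow0$ proves part 3. ∎

## Appendix D: Posterior Odds of a Spurious Extension

Let $\hat E=R-G\hat B$ and $\hat S=\hat E'\hat E$ refer to the true model. In probability, $\hat S/m\to\Sigma$ and $S/m\to\Sigma+B'\Gamma B$. The eigenvalues of $T=S^{-1/2}\hat SS^{-1/2}$ therefore tend to $1-\rho_1,\dots,1-\rho_r$.

After multiplication by $K'$, the $j$th null covariate is a vector $\xi_j\sim\mathrm N(0,I_m)$. Let $\tilde\xi_j$ be its projection orthogonal to the columns of $G$. Adding this covariate changes $T$ to $T-w_jw_j'$, where
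$$w_j=S^{-1/2}\hat S^{1/2}z_j/\|\tilde\xi_j\|,\qquad z_j=\hat S^{-1/2}\hat E'\xi_j.$$
Given $R$, the $z_j$ are independent $\mathrm N(0,I_r)$. Gaussian tail bounds and a union bound show that, uniformly in $j\le N$ and in probability,
$$\|z_j\|^2=O_P(\log m),\qquad \|\tilde\xi_j\|^2/m\to1,\qquad G'\xi_j/m\to0.$$

Hence all the normalized Gram matrices and variance estimates converge uniformly to positive definite limits. In (9), the last term is uniformly $O_P(1)$. The log determinant is $pr\log m+O_P(1)$ for the true model and $(p+1)r\log m+O_P(1)$ for its extensions.

The first term of (9) is $k\operatorname{tr}\psi(T)$, where $\psi(t)=(1-t)/(1-\alpha+\alpha t)$. Since $\psi'(t)=-(1-\alpha+\alpha t)^{-2}$, Taylor expansion gives
$$\operatorname{tr}\psi(T-w_jw_j')-\operatorname{tr}\psi(T)=w_j'M^{-2}w_j+O_P(\|w_j\|^4).$$
The matrix $\hat S^{1/2}S^{-1/2}M^{-2}S^{-1/2}\hat S^{1/2}$ has the same eigenvalues as $M^{-2}T$. It converges in probability to a deterministic matrix $F\succ0$ with eigenvalues $(1-\rho_l)/(1-\alpha\rho_l)^2$. Uniformly in $j$,
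$$\log(\mathrm{ABF}_j/\mathrm{ABF})=\tfrac12z_j'Fz_j-\tfrac r2\log m+o_P(\log m).$$

It remains to show that
$$\sum_{j=1}^Ne^{z_j'Fz_j/2}=N^{\max(\tau,1)+o_P(1)}.$$
Every term is at least one. Also, the largest squared coordinate of the $z_j$ along a top eigenvector of $F$ is $\{2+o_P(1)\}\log N$. These two facts give the lower bound. For the upper bound, take any $t>\max(\tau,1)$. Then
$$\Big(\sum_je^{z_j'Fz_j/2}\Big)^{1/t}\le\sum_je^{z_j'Fz_j/(2t)}=O_P(N),$$
because the summands on the right have finite mean. Letting $t\downarrow\max(\tau,1)$ proves Proposition 4. ∎
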